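# WHICH FAILURES OF BACKPROPAGATION ARE STRUCTURAL? TRAPS FOR EVERY SQUASHING FUNCTION AND EVERY COST

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

When Backprop fails on a task, one can change the architecture, or keep it and change the squashing function and the cost. Frasconi, Gori and Tesi [7] sort local minima according to whether the second remedy works. Some minima, like those of Brady *et al.* [4], come from an unlucky choice of these two functions. Others are attributed to the network and the data alone, and are known as *structural* [2].

The examples of the second kind offered in [7] are XOR and XOR5, that is, XOR with the centre of the square added as a fifth pattern. However, calling a minimum structural is a claim about all squashing functions and all costs, and this claim does not seem to have been examined. *Is there a learning environment that traps descent whatever squashing function and cost are used? How wide can the network be before this becomes impossible? Is the XOR5 minimum of this kind?*

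We show that structural traps exist. For every $n\ge2$ we give an explicit set of

$$T=n+4\lceil\log_2 n\rceil+5$$

patterns that two hidden units can learn. On this set, one fixed region of the weight space of the $n$-unit network is a trap for every squashing function and every cost considered in [7]. The result also covers ReLU, softplus and cross-entropy, and the barrier stands even if the hidden functions are themselves modified during learning. Since $T-1$ hidden units remove all traps, the width is optimal up to the logarithmic term. For two hidden units, seven patterns are enough.

The XOR5 minimum, on the other hand, is not structural in this sense. Among symmetric S-shaped functions, it is a trap *only for the logistic function*, up to affine changes of variable.

The paper is organized as follows. Section 2 reviews related results and section 3 fixes the notation. Section 4 gives geometric conditions that force a structural trap, and section 5 gives examples that meet them. Section 6 deals with XOR5, and section 7 lists some open problems.

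## 2 What is known on the role of the squashing function and the cost?

For a single neuron, the choice of these functions is decisive. Auer, Herbster and Warmuth [1] obtain exponentially many local minima with the logistic function and the quadratic cost, whereas the cross-entropy cost is convex.

With a hidden layer, one must distinguish a minimum surrounded by a barrier from a plateau that can be left at constant cost. Fukumizu and Amari [8] and Petzka and Sminchisescu [13] describe plateaus of local minima that lead to saddle points (see also [6]). Section 6 borrows their idea of sliding along a plateau until a curvature changes sign. For XOR, the local minima reported by Blum [3] were refuted by Hamey [10]. This leaves XOR5 [9, 7]. The symmetry argument given for it in [7] applies to any squashing function, but it only concerns gradient descent from exactly symmetric weights.

Barriers disappear when there are about as many hidden units as patterns [14, 18]. Below this width, several constructions are known.

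- Venturi, Bandeira and Bruna [18] fix a nonnegative nonpolynomial activation and the quadratic cost, and then build a distribution with a spurious valley.
- Sharifnassab *et al.* [15] treat ReLU with the quadratic cost and $d$ inputs, using $n+2d-2$ patterns. For that one pair of functions and fixed $d$, this count is smaller than ours.
- Li, Ding and Sun [12] obtain a bad basin at any width below $T$ by choosing the activation and the targets.

Local minima, not necessarily with a barrier, persist at all widths for a large class of activations, with targets fitted to the activation [5]. They also persist for a fixed ReLU teacher [19].

In these works the data are built for a particular activation and cost. Reversing the order of the quantifiers takes a different argument, because the activation can alter a network radically: two units with a specially designed sigmoid shatter arbitrarily large sets [16]. Our barrier uses only the order in which each hidden unit ranks the patterns. Its first two geometric conditions are a variant of the *hiding sets* of Kaibel and Weltge [11].

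## 3 Notation

- *Network.* There are $n$ hidden units and one output unit, whose activation on the input $x$ is
$$z(x)=b+\sum_{i=1}^n v_i\,f(w_i\cdot x+b_i).$$
The function $f$ belongs to the class $\mathcal F$ of continuous, nondecreasing, nonconstant functions that are bounded on at least one side. This class contains all squashing functions, as well as ReLU and softplus.

- *Learning environment.* It consists of $T$ distinct patterns, each labelled positive or negative.

- *Cost index.* We absorb the output nonlinearity into the cost and write
$$E_T=\sum_{x\text{ positive}}\ell_+(z(x))+\sum_{x\text{ negative}}\ell_-(z(x)),$$
with $\ell_\pm$ continuous and nonnegative. The cost is *admissible* if the following conditions hold.

  **C.1** $\ell_-$ is nondecreasing and $\ell_+$ is nonincreasing, each strictly so where it is positive, and $\ell_-(-\infty)=\ell_+(+\infty)=0$.

  **C.2** For all positive integers $p,q$, the function $\Phi_{p,q}=p\ell_++q\ell_-$ has a minimum strictly below its limits at $\pm\infty$. Both $\ell_+$ and $\ell_-$ are positive at every minimizer.

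Cross-entropy and the squared hinge are admissible. So are the threshold-penalty and asymptotic-target costs of [7], for any output squashing function. Indeed, let $d_1<d_2$ be the targets. As a function of the squashed output, $\Phi_{p,q}$ has negative derivative up to and including $d_1$, and positive derivative from $d_2$ on. Its minimizers therefore lie strictly between the targets.

**Definition** A *trap* is a nonempty open set $U$ of weights such that

$$\inf_{\partial U}E_T>\inf_U E_T>\inf E_T .$$

It is *structural* if the same set $U$ is a trap for every $f\in\mathcal F$ and every admissible cost.

The points of $U$ with cost below $\inf_{\partial U}E_T$ form a nonempty open set. No continuous path of nonincreasing cost that starts there can leave $U$, and this applies in particular to gradient flow. Thus a trap contains a spurious valley in the sense of [18].

## 4 Conditions for the presence of structural traps

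Let $n\ge2$. Consider negative patterns $Q_1,\dots,Q_q$, with convex hull $\mathcal K$, and positive patterns $Y_1,\dots,Y_n,P_1,\dots,P_p$, where $p,q\ge1$. We make four assumptions.

**G.1** No $Y_i$ belongs to $\mathcal K$.

**G.2** For $i\ne j$, the midpoint of $Y_i$ and $Y_j$ is interior to $\mathcal K$.

**G.3** For all $i,k,m$, there is $t>0$ such that $Y_i+t(P_m-Q_k)$ is interior to $\mathcal K$.

**G.4** Some affine function $s$ satisfies $|s|<1/2$ on the positive patterns and $|s|>1/2$ on the negative ones.

Put $\omega_i=v_iw_i$ and define the open set

$$\Omega=\{\text{weights}:\ \omega_i\cdot Y_i>\omega_i\cdot Q_k\ \text{ for all } i,k\}. \tag{1}$$

In $\Omega$, unit $i$ ranks $Y_i$ above all the negative patterns. We will see that it then ranks every $P_m$ below all of them, and that no other unit can take over $Y_i$.

In the first two lemmas, each hidden unit may have its own nondecreasing function $f_i$, subject to no other restriction.

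**Lemma 1** *On the closure of $\Omega$,*

$$z(P_m)\le z(Q_k)\quad\text{for all } m,k. \tag{2}$$

*At each point of $\partial\Omega$ there is, in addition, an index $i$ such that*

$$z(Y_i)\le z(P_1)+\sum_{k=1}^q\big(z(Q_k)-z(P_1)\big). \tag{3}$$

Proof:
Let $g_j(x)=v_jf_j(w_j\cdot x+b_j)$. Whatever the sign of $v_j$,

$$\omega_j\cdot x\le\omega_j\cdot x'\quad\Longrightarrow\quad g_j(x)\le g_j(x'). \tag{4}$$

Let $M_j=\max_k\omega_j\cdot Q_k$, which is also the maximum of $\omega_j\cdot x$ on $\mathcal K$. On the closure of $\Omega$ we have $\omega_j\cdot Y_j\ge M_j$. By G.3,

$$\omega_j\cdot\big(Y_j+t(P_m-Q_k)\big)\le M_j\le\omega_j\cdot Y_j ,$$

so $\omega_j\cdot P_m\le\omega_j\cdot Q_k$. Hence $g_j(P_m)\le g_j(Q_k)$, and summing over $j$ gives (2).

At a point of $\partial\Omega$, some $i$ satisfies $\omega_i\cdot Y_i=M_i$. For $j\ne i$, G.2 gives

$$\omega_j\cdot Y_i\le 2M_j-\omega_j\cdot Y_j\le M_j.$$

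By (4), every unit $j$, including $j=i$, therefore satisfies

$$g_j(Y_i)-g_j(P_1)\le\max_k\big(g_j(Q_k)-g_j(P_1)\big)\le\sum_k\big(g_j(Q_k)-g_j(P_1)\big).$$

The last step holds because all the terms are nonnegative. Summing over $j$ gives (3). ■

Let $c=\min\Phi_{p,q}$, which is positive by C.2.

**Lemma 2** *On the closure of $\Omega$ we have $E_T\ge c$. On $\partial\Omega$ we have $E_T\ge c+\eta$, where $\eta>0$ depends only on $\ell_\pm$, $p$ and $q$.*

Proof:
Let $u=\max_m z(P_m)$. For any $i$,

$$E_T\ge\Phi_{p,q}(u)+\sum_m\big[\ell_+(z(P_m))-\ell_+(u)\big]+\sum_k\big[\ell_-(z(Q_k))-\ell_-(u)\big]+\ell_+(z(Y_i)). \tag{5}$$

By (2) and C.1, all the brackets are nonnegative. This proves the first claim.

Now regard $z(P_m)$, $z(Q_k)$ and $z(Y_i)$ as free real variables subject to (2) and (3). It is enough to show that the infimum of the right side of (5) exceeds $c$.

Suppose instead that the right side tends to $c$ along a sequence. Then $\Phi_{p,q}(u)\to c$ and all the other terms tend to zero. By C.2, along a subsequence $u$ tends to a minimizer $z^*$, at which $\ell_+$ and $\ell_-$ are positive. Since the brackets tend to zero, the strict monotonicity in C.1 forces $z(P_m)\to z^*$ and $z(Q_k)\to z^*$ for all $m,k$.

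Then (3) gives $\limsup z(Y_i)\le z^*$. Hence $\liminf\ell_+(z(Y_i))\ge\ell_+(z^*)>0$, which is a contradiction. ■

**Lemma 3** *For every $f\in\mathcal F$, we have $\inf_\Omega E_T=c$ and $\inf E_T=0$. Two hidden units suffice to approach the second infimum.*

Proof:
Replacing $f(a)$ with $-f(-a)$ and $(v_i,w_i,b_i)$ with its opposite changes neither $z$ nor $\omega_i$. We may thus assume that $f$ is bounded below. After shifting the biases and rescaling the $v_i$ by a positive factor, we may also assume $f(-\infty)=0$ and $f(0)=1$.

By G.1 there are vectors $\xi_i$ with $\xi_i\cdot Y_i>\max_k\xi_i\cdot Q_k$. As in Lemma 1, G.2 and G.3 show that $\xi_i\cdot x<\xi_i\cdot Y_i$ for every pattern $x\ne Y_i$. Let $z^*$ minimize $\Phi_{p,q}$. For $\lambda,\mu>0$, the network

$$z(x)=z^*+\mu\sum_i f\big(\lambda\,\xi_i\cdot(x-Y_i)\big)$$

has its weights in $\Omega$. As $\lambda\to\infty$, its cost tends to $c+n\ell_+(z^*+\mu)$, which tends to $c$ as $\mu\to\infty$. With Lemma 2, this gives $\inf_\Omega E_T=c$.

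Next take $s$ from G.4 and put

$$z(x)=\mu\Big[\tfrac12-f\big(\lambda(s(x)-\tfrac12)\big)-f\big(\lambda(-s(x)-\tfrac12)\big)\Big].$$

For large $\lambda$ we have $z\le-\mu/2$ on the negative patterns and $z\ge\mu/4$ on the positive ones. Hence $E_T\to0$ as $\mu\to\infty$. ■

We can now state the basic result.

**Theorem 1** *Under G.1–G.4, the set $\Omega$ is a structural trap for the network with $n$ hidden units. Moreover, consider a continuous path of weights that starts in $\Omega$, along which the hidden functions change arbitrarily, provided that they remain nondecreasing. If the cost stays below $c+\eta$, it never falls below $c$.*

Proof:
The first statement follows from Lemmas 2 and 3, since (1) involves neither $f$ nor the cost. For the second, a path that leaves $\Omega$ must meet $\partial\Omega$. Both bounds of Lemma 2 hold whichever nondecreasing functions are in use at a given moment. ■

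**Remark 1** Conditions G.1–G.4 survive small perturbations of the patterns. They also survive the replacement of each $P_m$ and $Q_k$ with a tight cluster. By (2), any decision threshold used in $\Omega$ misclassifies all the $P_m$ or all the $Q_k$. Taking $p=q$ large, the error rate throughout $\Omega$ is at least $q/(2q+n)$, which is arbitrarily close to $1/2$. ■

**Remark 2** The infimum over $\Omega$ may be approached only with unbounded weights. A small weight decay turns it into a finite local minimum. Indeed, $E_T+\varepsilon\|\text{weights}\|^2$ attains its minimum over the closure of $\Omega$. For small $\varepsilon$ this minimum lies in $[c,c+\eta)$, so it is attained inside $\Omega$, while the global minimum tends to zero with $\varepsilon$. ■

## 5 Examples of structural traps

In all three examples the last coordinate $s$ is $0$ on the positive patterns and $\pm1$ on the negative ones. Thus G.4 holds, and a single input determines the label.

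**Example 1** Let $n=2$, and consider these seven patterns $(x,y,s)$.

| Role | Patterns | Label |
|---|---|---|
| $Q_k$ | $(0,4,1),\ (0,4,-1),\ (-8,-4,1),\ (8,-4,-1)$ | negative |
| $Y_i$ | $(3,2,0),\ (-3,2,0)$ | positive |
| $P_1$ | $(0,-25,0)$ | positive |

The tetrahedron $\mathcal K$ is the set where the four linear forms

$$y-x,\qquad y+x,\qquad x-y+8s,\qquad -x-y-8s$$

are at most $4$. Each form equals $4$ at three vertices and $-12$ at the fourth.

At each $Y_i$ one form equals $5$, which gives G.1. At the midpoint $(0,2,0)$ all forms are at most $2$, which gives G.2. Finally, at

$$Y_i+\tfrac2{25}(P_1-Q_k)=(\pm3,0,0)-\tfrac2{25}Q_k$$

all forms are at most $3+24/25$, which gives G.3. For the quadratic cost of [7] with targets $0$ and $1$, the floor of the trap is $c=2/5$. ■

In the next two examples we obtain G.3 as follows. Suppose that, for some vector $e$ and numbers $t_i>0$, each $Y_i-t_ie$ is interior to $\mathcal K$. Put $p=1$ and $P_1=-\Lambda e$. Then

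$$Y_i+\frac{t_i}{\Lambda}(P_1-Q_k)=Y_i-t_ie-\frac{t_i}{\Lambda}Q_k$$

is interior to $\mathcal K$ when $\Lambda$ is large.

**Example 2** For any $n\ge2$, three inputs and $T=3n+3$ patterns suffice. Take the negative patterns $(k,-k^2,\pm1)$ for $k=0,\dots,n$, and let

$$Y_i=\big(i-\tfrac12,\,-(i-\tfrac12)^2,\,0\big),\qquad i=1,\dots,n.$$

Writing $\{x\}$ for the fractional part of $x$, the interior of $\mathcal K$ is given by

$$0<x<n,\qquad -nx<y<-x^2-\{x\}(1-\{x\}),\qquad |s|<1 .$$

Each $Y_i$ lies $1/4$ above the upper boundary, so G.1 holds.

The midpoint of $Y_i$ and $Y_j$ satisfies $y>-nx$ and $y=-x^2-(i-j)^2/4$. If $|i-j|=1$, its abscissa is an integer. If $|i-j|\ge2$, it satisfies $y\le-x^2-1$. In both cases it is interior, so G.2 holds.

The vertical line through $Y_i$ meets the interior of $\mathcal K$ below $Y_i$. Hence G.3 follows with $e=(0,1,0)$. ■

**Example 3** A polytope with few vertices can hide exponentially many points from one another. Let $n\ge2$ and $r=\lceil\log_2n\rceil$, and let $e_0,\dots,e_r$ be the standard basis of $\mathbb R^{r+1}$. Take the $4(r+1)$ negative patterns $(\pm(r+\frac12)e_j,\pm1)$, with independent signs. Then

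$$\mathcal K=\{x\in\mathbb R^{r+1}:\|x\|_1\le r+\tfrac12\}\times[-1,1].$$

Let $Y_i=(1,\sigma_i,0)$, where $\sigma_1,\dots,\sigma_n\in\{-1,1\}^r$ are distinct, and let $e=(e_0,0)$. The $\ell_1$ norm is $r+1$ at each $Y_i$, at most $r$ at each midpoint, and $r$ at each $Y_i-e$. This gives G.1, G.2 and G.3, with $T=n+4r+5$. ■

**Theorem 2** *Let $N(T)$ be the largest number of hidden units for which some learning environment of $T$ patterns has a structural trap. Whenever the left side below is at least $2$,*

$$T-4\lceil\log_2T\rceil-5\ \le\ N(T)\ \le\ T-2 .$$

*The lower bound holds on an open set of environments that two hidden units can learn.*

Proof:
For the lower bound, use Example 3 with $n=T-4\lceil\log_2T\rceil-5$. Add positive patterns near $P_1$ until there are $T$ patterns, and apply Theorem 1 and Remark 1.

The upper bound is the known rank argument [14, 18], which we recall. Let $f$ be logistic and $n\ge T-1$. Consider the $T\times(n+1)$ matrix formed by the hidden outputs and a column of ones.

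If its rank is below $T$, some hidden column is a combination of the other columns. The output weight of that unit can then be brought to zero with all the outputs fixed, after which the unit can be moved freely. It can be placed so as to increase the rank, because steep units along a generic direction span $\mathbb R^T$ together with the constants.

Once the rank is $T$, the output weights can drive every $z(x)$ monotonically to the correct infinity. So every point has a path of nonincreasing cost tending to zero, and there is no trap. ■

## 6 Why does XOR5 trap Backprop, and when?

The negative patterns of XOR5 are $A=(0,0)$, $C=(1,1)$ and $E=(\frac12,\frac12)$. The positive ones are $B=(1,0)$ and $D=(0,1)$. There are two hidden units. We write

$$\alpha=z(A)-z(E),\quad\beta=z(B)-z(E),\quad\gamma=z(C)-z(E),\quad\delta=z(D)-z(E).$$

In this section $f$ is *S-shaped*: it is bounded, odd and $C^2$, with $f'>0$ everywhere and $f''<0$ on $(0,\infty)$. Examples are $\tanh$, $\arctan$ and $\operatorname{erf}$. We call $f$ *logistic* if $f(a)=c_1\tanh(c_2a)$ for some positive constants. This is the usual logistic function up to affine changes, which the weights absorb.

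Since $E$ is the midpoint of both diagonals, the three weights of hidden unit $i$ can be replaced with linear coordinates $(a_i,h_i,\tau_i)$. The hidden activations are then as follows.

| | $E$ | $A$ | $C$ | $B$ | $D$ |
|---|---|---|---|---|---|
| unit 1 | $a_1$ | $a_1-h_1$ | $a_1+h_1$ | $a_1+\tau_1$ | $a_1-\tau_1$ |
| unit 2 | $a_2$ | $a_2+h_2$ | $a_2-h_2$ | $a_2+\tau_2$ | $a_2-\tau_2$ |

A *strip configuration* is one with $\tau_1=\tau_2=0$, with $a_i,h_i,v_i>0$, and with $\alpha,\gamma<0$. Up to the sign symmetry of the units, this includes the local minimum described in [7]. There, two parallel lines cut off $A$ and $C$, and the patterns $B,E,D$ between the lines receive the same output.

### 6.1 The logistic function obeys an exact constraint

**Lemma 4** *Let $f$ be logistic. If $\alpha\le-L$ and $\gamma\le-L$ for some $L>0$, then*

$$\beta+\delta\le|\beta\delta|/L . \tag{6}$$

Proof:
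We may take $f=\tanh$. Consider a unit with output weight $v$ and with activations $a\pm h$ at the ends of a diagonal. Put $t=\tanh a$ and $s=\tanh h$. By the addition formula, its contributions to the two differences from $z(E)$ are

$$x=\frac{v(1-t^2)s}{1+ts},\qquad y=-\frac{v(1-t^2)s}{1-ts}.$$

Hence $x+y\le0$ if $vt\ge0$, and $x+y\ge0$ if $vt\le0$. If both units have $vt\ge0$, then $\beta+\delta\le0$ and (6) holds. They cannot both have $vt\le0$, since $\alpha+\gamma<0$. It remains to treat the case in which the two products $vt$ have opposite signs.

For each unit put $r=v(1-t^2)/(2t)$ and $u=(1-ts)/(1+ts)>0$. Then $x=r(1-u)$ and $y=r(1-1/u)$. The numbers $r_1,r_2$ have opposite signs and do not depend on the diagonal.

Let $\Delta=-r_1-r_2$, and let $X,Y$ be the total differences at the ends of either diagonal. Then

$$X+\Delta=-r_1u_1-r_2u_2,\qquad Y+\Delta=-r_1/u_1-r_2/u_2.$$

Consequently,

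$$(X+\Delta)(Y+\Delta)=r_1^2+r_2^2+r_1r_2\Big(\frac{u_1}{u_2}+\frac{u_2}{u_1}\Big)\le\Delta^2, \tag{7}$$

$$(X+\Delta)+u_1u_2(Y+\Delta)=\Delta(u_1+u_2). \tag{8}$$

Inequality (7) says that $\Delta(X+Y)\le-XY$. On the diagonal $AC$, where $X,Y<0$, it forces $\Delta>0$. Then (8) gives $\max(\alpha,\gamma)+\Delta>0$, so $\Delta>L$. On the diagonal $BD$, (7) now yields $\beta+\delta\le-\beta\delta/\Delta\le|\beta\delta|/L$. ■

Thus a logistic network with a bump along $AC$ cannot have a valley along $BD$.

### 6.2 No other S-shaped function obeys it

For $h>0$ define

$$S(a,h)=\frac{f(a+h)-f(a-h)}2,$$

$$R(a,h)=\frac{2f(a)-f(a+h)-f(a-h)}{2S(a,h)},\qquad K(a,h)=-\frac{f''(a)\,S(a,h)}{f'(a)^2}.$$

The quantity $R$ measures concavity at the scale $h$, and $K$ measures it at an infinitesimal scale. Both are odd in $a$. Both are positive for $a>0$; in the case of $R$, this follows from $f'(a-h)>f'(a+h)$.

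**Lemma 5** *Suppose that $f$ is not logistic. Then there are a point $X$ with $a,h>0$ and a continuous path in the half-plane $h>0$, running from the axis $a=0$ to a point $Z$, such that*

$$R(X)+R>0\ \text{ along the path},\qquad K(X)+K(Z)<0 .$$

Proof:
Consider the curve $\Gamma_0(\varepsilon)=(1,\varepsilon)$ and, for each $h>0$, the curve $\Gamma_h(\varepsilon)=(\varepsilon,h)$. Let $\varepsilon\to0^+$. On $\Gamma_0$, Taylor's formula gives

$$R\sim-\frac{f''(1)}{2f'(1)}\,\varepsilon,\qquad \frac KR\to2 . \tag{9}$$

On $\Gamma_h$, since $f$ is odd,

$$R\sim\frac{f'(0)-f'(h)}{f(h)}\,\varepsilon,\qquad \frac KR\sim\frac{-f''(\varepsilon)}{\varepsilon f'(0)^2}\cdot\frac{f(h)^2}{f'(0)-f'(h)} . \tag{10}$$

Suppose that $K/R\to2$ on every $\Gamma_h$. Then the last factor in (10) does not depend on $h$, so $f'=f'(0)-c_0f^2$ for a constant $c_0>0$. Together with $f(0)=0$, this equation makes $f$ logistic, against the hypothesis.

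Hence, on some $\Gamma_h$, there is a sequence of points with $\varepsilon\to0$ along which $K/R\to\kappa\in[0,\infty]$, with $\kappa\ne2$. By (9), $R$ takes every small positive value near the start of $\Gamma_0$. We define $\theta>1$ and two sequences $X_m,X'_m$ as follows.

- If $\kappa>2$, choose $\theta>1$ with $2\theta<\kappa$. Let $X'_m$ be the sequence on $\Gamma_h$, and take $X_m$ on $\Gamma_0$.
- If $\kappa<2$, choose $\theta>1$ with $\theta\kappa<2$. Let $X_m$ be the sequence on $\Gamma_h$, and take $X'_m$ on $\Gamma_0$.

In both cases we choose the points on $\Gamma_0$ so that $\varepsilon\to0$ and $R(X_m)=\theta R(X'_m)$. For large $m$ it follows that $K(X_m)<K(X'_m)$. Since $R$ is asymptotically linear in $\varepsilon$ on both curves, for large $m$ we also have $R<R(X_m)$ on the whole initial arc ending at $X'_m$. Fix such an $m$.

If this arc lies on $\Gamma_h$, it starts from the axis. If it lies on $\Gamma_0$, we reach it from the axis along the segment from $(0,\varepsilon)$ to $(1,\varepsilon)$. For small $\varepsilon$ we have $R<R(X_m)$ on this segment too, because $R(a,\varepsilon)\to0$ uniformly for $0\le a\le1$.

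Finally, put $X=X_m$ and reflect the path in the axis $a=0$. The reflection changes the signs of $R$ and $K$, which gives the two inequalities. ■

### 6.3 The dichotomy

Put $\Phi=2\ell_++\ell_-$. We call an admissible cost *regular* if $\ell_\pm$ are positive and $C^2$, the function $\Phi$ has a unique minimizer $z^*$, and $\ell_+''(z^*)>0$.

Cross-entropy is regular. So is the cost used for this example in [7], which is quadratic with a logistic output and targets $0,1$. In that case the output at $z^*$ is $2/3$, where the logistic function is concave, and $\Phi(z^*)=1/3$.

**Theorem 3** *Let $f$ be S-shaped.*

*(a) If $f$ is logistic and the cost is regular, then XOR5 has a trap $U$ with $\inf_UE_T=\Phi(z^*)$. It contains every strip configuration whose cost is close enough to $\Phi(z^*)$.*

*(b) If $f$ is not logistic, then from every strip configuration there is a continuous path along which every admissible cost is nonincreasing and tends to zero.*

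Proof:
We have $f(a\pm h)-f(a)=S(a,h)(\pm1-R(a,h))$. Writing $S_i,R_i,K_i$ for the values at $(a_i,h_i)$, we obtain

$$v_i=\lambda/S_i\ \ (i=1,2)\quad\Longrightarrow\quad\alpha=\gamma=-\lambda(R_1+R_2). \tag{11}$$

*(a)* Letting $\lambda\to\infty$ in (11), with $z(E)=z^*$, gives strip configurations whose cost tends to $\Phi(z^*)$. Exchanging the diagonals and the sign of $\lambda$, and adjusting the output bias, shows that $\inf E_T=0$.

Choose $\rho,\mu,M>0$ such that $\ell_+''\ge\mu$ and $-M\le\ell_+'\le0$ on $[z^*-2\rho,z^*+2\rho]$. Put $L=2M/\mu$ and

$$U=\{\alpha<-L,\ \ \gamma<-L,\ \ |\beta|<\rho,\ \ |\delta|<\rho,\ \ |z(E)-z^*|<\rho\}.$$

On the closure of $U$, Lemma 4 gives $\beta+\delta\le(\beta^2+\delta^2)/(2L)$. By Taylor's formula,

$$\ell_+(z(B))+\ell_+(z(D))\ge2\ell_+(z(E))+\Big(\frac\mu2-\frac M{2L}\Big)(\beta^2+\delta^2).$$

Therefore

$$E_T\ge\Phi(z(E))+\frac\mu4(\beta^2+\delta^2)+\ell_-(z(A))+\ell_-(z(C))\ge\Phi(z^*).$$

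On $\partial U$, one of the five defining inequalities is an equality. So there $E_T$ exceeds $\Phi(z^*)$ by at least

$$\min\big\{\ell_-(z^*-\rho-L),\ \ \mu\rho^2/4,\ \ \Phi(z^*\pm\rho)-\Phi(z^*)\big\}>0 .$$

A strip configuration has $\beta=\delta=0$ and cost $\Phi(z(E))+\ell_-(z(A))+\ell_-(z(C))$. If this cost tends to $\Phi(z^*)$, then $z(E)\to z^*$ and $z(A),z(C)\to-\infty$, so the configuration eventually belongs to $U$. This proves (a).

*(b)* We build a path along which $z(A),z(C),z(E)$ never increase and $z(B),z(D)$ never decrease. In the first three steps, the output bias is adjusted so as to keep $z(E)$ fixed.

*Step 1.* The differences $\alpha,\gamma$ are linear in $(v_1,v_2)$. They are negative at the initial point and, by (11), at $(1/S_1,1/S_2)$. Move $(v_1,v_2)$ along the segment between these points for $0\le t\le1$, and multiply it by $e^{\Lambda t}$. For large $\Lambda$, both $\alpha$ and $\gamma$ decrease. At the end, $v_i=\lambda/S_i$ with $\lambda>0$.

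*Step 2.* Move $(a_1,h_1)$ in a straight line to the point $X$ of Lemma 5. Then move $(a_2,h_2)$ in a straight line to the start of the path of that lemma, and along the path to $Z$. Throughout, $R_1+R_2>0$. We keep $v_i=\lambda/S_i$ and vary $\lambda$ so that $\lambda(R_1+R_2)$ is constant. By (11), none of the five outputs changes. At the end, $K_1+K_2<0$.

*Step 3.* Extend $S$ to all real values of its second argument by the same formula. For small $t$, define $\tau_i(t)$ by

$$v_1S(a_1,\tau_1)=t=-v_2S(a_2,\tau_2).$$

These are $C^2$ functions with $\tau_i(0)=0$ and $|\tau_i'(0)|=1/(v_if'(a_i))$. The outputs on $A,C,E$ do not depend on $t$, while

$$\beta=\delta=\sum_iv_i\Big[\frac{f(a_i+\tau_i)+f(a_i-\tau_i)}2-f(a_i)\Big].$$

Hence $\beta(0)=\beta'(0)=0$ and

$$\beta''(0)=\sum_i\frac{f''(a_i)}{v_if'(a_i)^2}=-\frac{K_1+K_2}{\lambda}>0 .$$

As $t$ grows from zero, $\beta=\delta$ therefore increases to some value $\beta_0>0$.

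*Step 4.* Multiply $(v_1,v_2)$ by a factor $\nu$ that grows from $1$ to $\infty$, and adjust the bias so that $z(E)$ is lowered by $(\nu-1)\beta_0/2$. Then $z(B),z(D)$ increase to $+\infty$, and $z(A),z(C),z(E)$ decrease to $-\infty$. By C.1, the cost is nonincreasing along the whole path and tends to zero. ■

**Remark 3** Lemma 4 and Step 3 characterize the logistic function by five points. It is the only S-shaped function for which two hidden units cannot realize the ordering

$$z(A),z(C)<z(E)<z(B),z(D).$$

In particular, the trap opens when $\tanh$ is replaced with $\tanh+\varepsilon\arctan$, for any $\varepsilon>0$. ■

**Remark 4** Part (b) concerns the shape of the cost surface. The path has a flat stretch, which gradient descent need not follow. We also do not claim that XOR5 has no traps elsewhere in the weight space. ■

## 7 Conclusions

The conclusion of [7], that a good choice of squashing function and cost cannot always prevent failure, is correct in a strong form. There are open sets of learning environments, solvable with two hidden units, on which no such choice removes the barrier. This remains true until the width is within $O(\log T)$ of the number of patterns. The XOR5 minimum is not an instance of this phenomenon, since its barrier comes from the addition formula of the hyperbolic tangent.

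Two problems remain open. We do not know whether the logarithmic term in Theorem 2 can be replaced with a constant. Nor do we know whether structural traps exist with two inputs, since all our examples use at least three. For XOR itself, see also the analysis of the finite stationary points in [17].
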